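# Sharp approximation thresholds for decision-dependent information discovery with a robust cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** *robust optimization, decision-dependent information discovery, combinatorial optimization, approximation algorithms, hardness of approximation.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), the decision maker observes some uncertain parameters of their choice before committing to a solution. The model was introduced in [19], and exact algorithms appear in [13, 14]. Its complexity for the selection problem under discrete uncertainty is studied in [3]. Under continuous cost uncertainty, DDID is NP-complete already for selecting two items, while selection with equal deviations is polynomial [2]. These works leave approximability open. We determine it, including the leading constants, for the cardinality-constrained model of Chen and Poss [4], when the bound of the uncertain constraint may be relaxed.

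An instance of a nominal problem Π consists of a nonempty set $\mathcal Y\subseteq\{0,1\}^n$ and an arbitrary cost vector $c\in\mathbb Z^n_{\ge0}$. We are also given an integer $b\ge1$, a rational $\Gamma\in[0,n]$ and a number of queries $q\in[n]=\{1,\dots,n\}$. Let
$$\Xi=\Big\{\xi\in[0,1]^n \;\Big|\; \sum_{i}\xi_i\le\Gamma\Big\},\qquad \Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i,\ \forall i\in Q\}.$$
The cost of querying $Q\subseteq[n]$ is
$$\Phi_b(Q)=\max_{\mu\in\Xi}\ \min_{y\in\mathcal Y}\big\{c^Ty \;\big|\; \xi^Ty\le b,\ \forall\xi\in\Xi(Q,\mu)\big\},$$
where an empty minimum is $+\infty$. Additional queries never hurt, so the problem of [4] can be written as
$$\mathrm{OPT}=\min_{|Q|\le q}\Phi_b(Q).\tag{DDID-Π}$$

Let GenCard-Π be the problem of minimizing $c^Ty$ over $\mathcal Y$ under one constraint $\sum_{i\in S}y_i\le p$. By [4], DDID-Π is NP-hard for the selection problem, and it is polynomial when GenCard-Π is polynomial and $q$ is a constant. The latter algorithm enumerates all query sets. Here $q$ is part of the input, and we measure a query set as follows.

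**Definition 1** *A set $Q$ is an $(\alpha,\beta,\gamma)$-solution if $|Q|\le\beta q$ and $\Phi_{\alpha b}(Q)\le\gamma\,\mathrm{OPT}$.*

Some of our results use a budgeted version of Π. Write $\mathcal Y_C=\{y\in\mathcal Y\mid c^Ty\le C\}$.

**Definition 2** *A $\gamma$-oracle for Π is a polynomial-time algorithm that, given $C\ge0$ and $w\in\mathbb Q^n_{\ge0}$, either correctly reports that $\mathcal Y_C=\emptyset$, or returns $y\in\mathcal Y_{\gamma C}$ such that $w^Ty\le w^Ty'$ for all $y'\in\mathcal Y_C$.*

Selection, shortest path and spanning tree have $(1+\varepsilon)$-oracles, see Section 5.2. We call List the nominal problem in which $\mathcal Y$ is listed explicitly. It has a 1-oracle, and GenCard-List is trivially polynomial.

### 1.1 Our contributions

The trade-off between the number of queries and the violation of the bound is governed by the function
$$h(\alpha)=\alpha\ln\alpha-\alpha+1.$$
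We first give deterministic algorithms for arbitrary $q$. They round a linear relaxation in which the query budget is tied to the multiplier of the uncertainty budget. We then show that the leading constants of these algorithms are optimal for List unless P = NP, and that some violation of $b$ is unavoidable for that problem. Last, we remove the logarithm for the four nominal problems highlighted in [4].

The guarantees also hold against the best policy that makes its $q$ queries sequentially (Remark 1). They extend to cost uncertainty with equal deviations, for every polynomially solvable nominal problem (Corollary 1).

Several ingredients come from earlier work. Convexifying the second stage of DDID is due to [13]. Our rounding combines sampling, as used for congestion [15] and for sparse mixed strategies [1, 12], with the sorting device of [10, 18]. The reduction follows the pattern of Feige's theorem on set cover [7], in which a multi-prover game is composed with a set system. Logarithmic lower bounds of a similar form are known for the support of fractional packings [11] and for directed congestion [5]. Neither concerns the number of *elements* used by a packing, which is what a query budget restricts.

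Our main results are the following, where $o(1)$ refers to $q\to\infty$.

**Theorem 1** *Let $q$ be part of the input. The following can be computed in polynomial time.*

*(i) An $(\alpha,1,\gamma)$-solution with $\alpha=(1+o(1))\frac{\ln q}{\ln\ln q}$, provided that either GenCard-Π is polynomial and $\gamma>1$ is fixed, or Π has a $\gamma$-oracle.*

*(ii) For each fixed $\alpha>1$, an $(\alpha,\beta,\gamma)$-solution with $\beta=(1+o(1))\frac{\ln q}{h(\alpha)}$, provided that Π has a $\gamma$-oracle.*

**Theorem 2** *Fix $\delta\in(0,1)$. For DDID-List with $c=0$ and $b=1$, it is NP-hard to distinguish instances with $\mathrm{OPT}=0$ from instances with $\Phi_{\alpha b}(Q)=+\infty$ for all $|Q|\le\beta q$, in each of the following cases:*

*(i) $\alpha=(1-\delta)\frac{\ln n}{\ln\ln n}$ and $\beta=1$;*

*(ii) $\alpha>1$ is fixed and $\beta=(1-\delta)\frac{\ln n}{h(\alpha)}$;*

*(iii) $\alpha=1$ and $\beta=(\ln n)^{1/\delta}$.*

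Since $q\le n$, cases (i) and (ii) match Theorem 1, whatever the cost factor $\gamma$.

**Theorem 3** *Let Π be the shortest path problem, the assignment problem, or the minimum-cost matroid base problem, which includes selection and spanning tree. For each $\varepsilon\in(0,1]$, a $(73/\varepsilon,\,1,\,1+\varepsilon)$-solution can be computed in polynomial time.*

## 2 Relaxation of DDID-Π

We identify a binary vector with its support. For $u\in\mathbb R^n_{\ge0}$, we write $u(S)=\sum_{i\in S}u_i$ and $|u|=u([n])$.

It is convenient to work in a slightly more general setting. Let $\mathcal F\subseteq\{0,1\}^n$ be nonempty, let $a,d\in\mathbb Q^n_{\ge0}$ and $\Gamma\in\mathbb Q_{\ge0}$, and take
$$\Xi=\{\xi\mid 0\le\xi\le d,\ |\xi|\le\Gamma\}.\tag{1}$$
Define the loss of a solution and of a query set by
$$\ell(y,Q,\mu)=\max_{\xi\in\Xi(Q,\mu)}(a+\xi)^Ty,\qquad \Psi(Q)=\max_{\mu\in\Xi}\min_{y\in\mathcal F}\ell(y,Q,\mu).$$
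For DDID-Π we always take $a=0$ and $d=\mathbf 1$. With $\mathcal F=\mathcal Y_C$, we then have $\Phi_b(Q)\le C$ if and only if $\Psi(Q)\le b$.

For $S\subseteq y$ and $T\subseteq[n]\setminus y$, consider the affine functions
$$A_{y,S}(\mu)=a(y)+d(y\setminus S)+\mu(S),\qquad B_{y,T}(\mu)=a(y)+\Gamma-\mu(T).$$
The adversary can place exactly $\min\{d(y\setminus Q),\Gamma-\mu(Q)\}$ on the unqueried part of $y$. Hence, as in [4, Lemma 1],
$$\ell(y,Q,\mu)=\min\{A_{y,\,y\cap Q}(\mu),\ B_{y,\,Q\setminus y}(\mu)\}.\tag{2}$$
Since $\mu\le d$, we also have $\ell(y,Q,\mu)\le A_{y,S}(\mu)$ for every $S\subseteq y\cap Q$.

The relaxation has variables $\pi,\pi'\in\mathbb R^{\mathcal F}_{\ge0}$ and $z,s\in\mathbb R^n_{\ge0}$. With the abbreviations
$$\lambda=\sum_y\pi_y,\qquad\theta=\sum_y\pi'_y,\qquad x=\sum_y\pi_y\,y,\qquad x'=\sum_y\pi'_y\,y,$$
we define $\mathrm{LP}(\mathcal F)$ as
$$\begin{aligned}\min\quad &a^T(x+x')+d^Ts+\Gamma\theta\\ \text{s.t.}\quad &\lambda+\theta=1,\qquad x\le z+s,\qquad z+x'\le\theta\mathbf 1,\\ &|z|\le q\lambda,\qquad |z|\le q\theta.\end{aligned}$$
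Any feasible solution can be *normalized* without increasing its value, by replacing $z$ with the componentwise minimum of $z$ and $x$ and then setting $s=x-z$. Writing $m=\min\{\lambda,\theta\}$, a normalized solution satisfies
$$z_i\le m\quad\forall i\in[n],\qquad |z|\le qm.\tag{3}$$

**Lemma 1** *Suppose that a deterministic policy makes at most $q$ queries, each possibly depending on the earlier answers, and always ends with some $y\in\mathcal F$ of loss at most $v$. Then $\mathrm{LP}(\mathcal F)\le v$. In particular, $\mathrm{LP}(\mathcal F)\le\Psi(Q)$ whenever $|Q|\le q$.*

**Proof:** Take any $\omega$ in the box $0\le\omega\le d$, not necessarily in $\Xi$. Answer each query $i$ with the minimum of $\omega_i$ and the remaining budget. Let $Q$ be the queried set, $\mu$ the vector of answers extended by zeros, and $y$ the chosen solution.

If $\mu$ and $\omega$ agree on $Q$, then by (2) one of $A_{y,y\cap Q}(\omega)$ and $B_{y,Q\setminus y}(\omega)$ is at most $v$. Otherwise $\mu(Q)=\Gamma$, and $B_{y,Q\setminus y}(\omega)\le B_{y,Q\setminus y}(\mu)=\ell(y,Q,\mu)\le v$.

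Thus, at every point of the box, one of the finitely many functions $A_{y,S}$, $B_{y,T}$ with $|S|,|T|\le q$ is at most $v$. By the minimax theorem, some convex combination of them is at most $v$ on the whole box. In this combination, let $\pi_y$ and $\pi'_y$ be the total weights of the functions $A_{y,\cdot}$ and $B_{y,\cdot}$. Let $u_i$ be the total weight of the $A_{y,S}$ with $i\in S$, and $u'_i$ that of the $B_{y,T}$ with $i\in T$. Then
$$u\le x,\qquad u'\le\theta\mathbf 1-x',\qquad |u|\le q\lambda,\qquad |u'|\le q\theta.$$
So $z_i=\min\{u_i,u'_i\}$ and $s=x-z$ give a feasible solution. The maximum of the combination over the box is
$$a^T(x+x')+\Gamma\theta+d^T(x-u)+\sum_id_i(u_i-u'_i)^+,$$
which is the value of this solution. □

**Lemma 2** *(a) If nonnegative linear functions can be minimized over $\mathcal F$ in polynomial time, then $\mathrm{LP}(\mathcal F)$ can be solved in polynomial time.*

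*(b) If Π has a $\gamma$-oracle and $\mathrm{OPT}<\infty$, then an integer $C\le\mathrm{OPT}$ and a feasible solution of $\mathrm{LP}(\mathcal Y_{\gamma C})$ of value at most $b$ can be found in polynomial time.*

*In both cases the solution has polynomially many nonzero components.*

**Proof:** The program has $O(n)$ rows. The vectors $x$ and $x'$ appear only with nonnegative coefficients, in the objective and in "$\le$" rows. Separating the dual constraints of $\pi$ and $\pi'$ therefore amounts to minimizing two nonnegative linear functions over $\mathcal F$. Part (a) follows from the equivalence of separation and optimization [8].

For (b) we use approximate separation, as in [10]. Fix $C$ and add the row "objective $\le b$". Run the ellipsoid method on the Farkas alternative of this system, using the $\gamma$-oracle to separate. If the oracle's answer gives no violated inequality, then no member of $\mathcal Y_C$ does. Hence, if a point is accepted or $\mathcal Y_C$ is reported empty, the system for $\mathcal Y_C$ is infeasible, and $\mathrm{OPT}>C$ by Lemma 1. Otherwise the method produces polynomially many inequalities with no common solution, all valid for the alternative associated with $\mathcal Y_{\gamma C}$. The system restricted to the corresponding columns is then feasible, and we solve it directly.

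This procedure succeeds for every $C\ge\mathrm{OPT}$. Binary search on $\{0,\dots,|c|\}$ finds a value $C$ at which it succeeds and such that either $C=0$ or it fails at $C-1$. In both cases $C\le\mathrm{OPT}$. □

## 3 Polynomial-time approximation for arbitrary q

### 3.1 Rounding the relaxation

The following algorithm takes a number $\beta\ge1$ and a normalized solution with $m>0$.

**Algorithm 1: Compute a query set**

1. For each $y$ with $\pi_y>0$, split the weight $\pi_y$ among pairs $(y,S)$ according to the distribution of $S=\{i\in y\mid z_i>ux_i\}$, where $u$ is uniform in $[0,1]$. This creates at most $n+1$ pairs for each $y$.
2. Lay the pairs along a segment of length $\lambda$ in non-increasing order of $|S|$, each occupying a length equal to its weight.
3. Cut the segment into consecutive pieces $I_0,\dots,I_N$ of length $\kappa=m/\beta$, the last one possibly shorter. Let $\kappa_j$ be the length of $I_j$.
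4. Discard $I_0$. Independently for each $j\in[N]$, let $(y^j,S^j)$ be the pair at a uniformly random point of $I_j$. Return $Q=\bigcup_jS^j$.

**Proposition 1** *Let $q>0$, $\alpha>1$ and $\beta\ge1$ be rational. Given a normalized feasible solution of $\mathrm{LP}(\mathcal F)$ of value $v$, one can compute in deterministic polynomial time a set $Q$ with $|Q|\le\beta q$ and*
$$\Big(1-\frac m\beta\Big)\Psi(Q)\le v+\Gamma m\Big(\alpha-1+\frac1\beta+q\,e^{-\beta h(\alpha)}\Big).\tag{4}$$

**Proof:** If $m=0$, then $z=0$ and $\Psi(\emptyset)\le\sum_y\pi_yA_{y,\emptyset}+\sum_y\pi'_yB_{y,\emptyset}=v$. Assume now that $m>0$, and run Algorithm 1.

*Number of queries.* The pairs with $i\in S$ have total weight $z_i$, so the integral of $|S|$ over the segment is $|z|$. Because of the ordering, $|S^j|$ is at most the average of $|S|$ over $I_{j-1}$, a piece of length $\kappa$. By (3), every outcome satisfies $|Q|\le|z|/\kappa\le\beta q$.

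*A bound for all scenarios.* Define
$$f_j=a(y^j)+d(y^j\setminus S^j),\qquad \hat z_i=\sum_{j\in[N]:\,i\in S^j}\kappa_j,\qquad D=(\alpha-1)m+\kappa.$$
The numbers $\kappa_1,\dots,\kappa_N$ and $(\pi'_y)_y$ sum to $1-\kappa$. For each $\mu\in\Xi$, (2) therefore gives
$$\begin{aligned}(1-\kappa)\min_{y\in\mathcal F}\ell(y,Q,\mu)&\le\sum_j\kappa_jA_{y^j,S^j}(\mu)+\sum_y\pi'_yB_{y,Q\setminus y}(\mu)\\&=\sum_j\kappa_jf_j+a^Tx'+\Gamma\theta+\sum_{i\in Q}\mu_i(\hat z_i-\theta+x'_i).\end{aligned}$$
We have $\hat z_i-\theta+x'_i\le\hat z_i-z_i\le D+(\hat z_i-z_i-D)^+$ and $|\mu|\le\Gamma$. Hence
$$(1-\kappa)\Psi(Q)\le H:=\sum_j\kappa_jf_j+a^Tx'+\Gamma\theta+\Gamma D+\Gamma\sum_i(\hat z_i-z_i-D)^+.\tag{5}$$

*Expectation of $H$.* The integral of $a(y)+d(y\setminus S)$ over the segment is $a^Tx+d^Ts$. So the first three terms of $H$ have total expectation at most $v$.

For the last term, let $\hat z_i^{(j)}\le\hat z_i$ be the sum defining $\hat z_i$ with the index $j$ omitted. Since $\kappa_j\le\kappa$,
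$$(\hat z_i-z_i-D)^+\le\hat z_i\,\mathbb 1[\hat z_i>z_i+D]\le\sum_j\kappa_j\,\mathbb 1[i\in S^j]\ \mathbb 1\big[\hat z_i^{(j)}>z_i+(\alpha-1)m\big].$$
The two indicators in each summand are independent, and $\mathbb E\hat z_i\le z_i$. Thus
$$\mathbb E(\hat z_i-z_i-D)^+\le z_i\Pr[\hat z_i>z_i+(\alpha-1)m].$$
Now $\hat z_i/\kappa$ is a sum of independent variables with values in $[0,1]$. Its mean is at most $\zeta=z_i/\kappa$, and $\zeta\le\beta$ by (3). Therefore $\mathbb E\,\alpha^{\hat z_i/\kappa}\le e^{(\alpha-1)\zeta}$, and Markov's inequality yields
$$\Pr[\hat z_i>z_i+(\alpha-1)m]\le\exp\big(\zeta(\alpha-1-\ln\alpha)-\beta(\alpha-1)\ln\alpha\big)\le e^{-\beta h(\alpha)}.$$
Summing over $i$ and using $|z|\le qm$ shows that $\mathbb EH$ is at most the right-hand side of (4).

*Derandomization.* Although $N$ may be exponential, only polynomially many pieces meet more than one pair. The other pieces involve no choice, and it suffices to count them for each pair. Given any choices already made, $\hat z_i$ is a constant plus polynomially many independent variables with values in $\{0,\kappa\}$, and possibly one with values in $\{0,\kappa_N\}$. Its distribution can be computed by dynamic programming. The method of conditional expectations then finds an outcome with $H\le\mathbb EH$. □

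The proof also supplies the second-stage decision. Once $\mu$ is revealed on $Q$, it suffices to evaluate (2) on the polynomially many solutions in the supports of $\pi$ and $\pi'$.

### 3.2 Proof of Theorem 1

Every query set of the allowed size qualifies when $\mathrm{OPT}=+\infty$, so we assume that OPT is finite. We first choose the parameters in Proposition 1.

**Lemma 3** *Given a feasible solution of $\mathrm{LP}(\mathcal F)$ of value $v$, one can compute in polynomial time*

*(a) a set $Q$ with $|Q|\le q$ and $\Psi(Q)\le(1+o(1))\frac{\ln q}{\ln\ln q}\,v$;*

*(b) for each fixed $\alpha_0>1$, a set $Q$ with $|Q|\le(1+o(1))\frac{q\ln q}{h(\alpha_0)}$ and $\Psi(Q)\le\alpha_0v$.*

**Proof:** Normalize the solution, and note that $\Gamma m\le v$ and $m\le1/2$.

(a) Choose an integer $\alpha\ge2$ with $h(\alpha)\ge\ln q$ and $\alpha=(1+o(1))\ln q/\ln\ln q$. If $\theta\ge1/\alpha$, take $Q=\emptyset$, since $\theta\,\Psi(\emptyset)\le\sum_y\pi'_yB_{y,\emptyset}\le v$. Otherwise, (4) with $\beta=1$ gives $\Psi(Q)\le(\alpha+2)v/(1-1/\alpha)$.

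(b) Take $\alpha=\alpha_0-\Theta(1/\sqrt{\ln q})$ and $\beta=\lceil(\ln q+\ln\ln q)/h(\alpha)\rceil$. Then (4) gives
$$\Psi(Q)\le\frac{\alpha+1/\beta+1/\ln q}{1-1/(2\beta)}\,v=\big(\alpha+O(1/\ln q)\big)v,$$
which is at most $\alpha_0v$ for large $q$. For bounded $q$, any rational $\alpha\in(1,\alpha_0)$ and a large constant $\beta$ suffice. □

Lemmas 2(b) and 3, with $\mathcal F=\mathcal Y_{\gamma C}$, prove both parts of Theorem 1 when Π has a $\gamma$-oracle. It remains to prove (i) when we can only solve GenCard-Π. We use a weaker form of the relaxation.

**Lemma 4** *Let $\Gamma>b$ and $\tau=b/(\Gamma-b)$. If $\mathrm{OPT}\le C$, then some $\bar x\in\operatorname{conv}(\mathcal Y_C)$ satisfies*
$$\sum_i(\bar x_i-\tau)^+\le\tau\Gamma,\qquad|\bar x|\le\tau(q+\Gamma).$$

**Proof:** By Lemma 1, $\mathrm{LP}(\mathcal Y_C)$ has a solution with $|s|+\Gamma\theta\le b$. Then $\lambda\ge1-b/\Gamma$, so $\theta/\lambda\le\tau$ and $|s|/\lambda\le\tau\Gamma$. Take $\bar x=x/\lambda\le(z+s)/\lambda$, and use $z_i\le\theta$ and $|z|\le q\theta$. □

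We may assume that $\gamma>1$ is rational. Let $\rho=\gamma/(\gamma-1)$, and choose an integer $\alpha\ge2$ with $\rho h(\alpha)\ge\ln q$ and $\rho\alpha=(1+o(1))\ln q/\ln\ln q$. If $\Gamma\le(\rho\alpha+1)b$, the relaxed constraint is redundant and we return $Q=\emptyset$. Otherwise $\rho\tau<1/\alpha\le1/2$.

Given $C$, we look for a probability distribution $\nu$ on the pairs $(p,y)$ with $y\in\mathcal Y$ and $|y|\le p\le n$, such that $\bar x=\sum\nu_{p,y}\,y$ satisfies
$$\sum_i(\bar x_i-\tau)^+\le\tau\Gamma,\qquad\sum_{p,y}p\,\nu_{p,y}\le\tau(q+\Gamma),\qquad\sum_y\nu_{p,y}(c^Ty-C)\le0\quad\forall p.\tag{6}$$
By Lemma 4, this system is feasible when $C\ge\mathrm{OPT}$, taking $p=|y|$. After linearization it has $O(n)$ rows, and its dual separation problem consists of $n+1$ instances of GenCard-Π with $S=[n]$. As in Lemma 2, we obtain a solution of polynomial support for some $C\le\mathrm{OPT}$.

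For each $p$, Markov's inequality shows that the solutions of cost at most $\gamma C$ carry at least a fraction $1/\rho$ of the weight of class $p$. Delete the other solutions, and rescale each class to its original weight. We obtain a distribution $\tilde\nu$ on $\mathcal Y_{\gamma C}$ whose mean $\tilde x$ satisfies $\tilde x\le\rho\bar x$ and $|\tilde x|\le\tau(q+\Gamma)$.

Set $\theta=\rho\tau$, $\pi=(1-\theta)\tilde\nu$, $\pi'=\theta\tilde\nu$ and $z_i=\min\{(1-\theta)\tilde x_i,\ \theta(1-\tilde x_i)\}$. Then
$$|x-z|=\sum_i(\tilde x_i-\theta)^+\le\theta\Gamma.$$
If $|z|>\tau q$, scale $z$ down so that $|z|=\tau q$, after which $|x-z|\le\tau\Gamma\le\theta\Gamma$. With $s=x-z$, this is a normalized solution of $\mathrm{LP}(\mathcal Y_{\gamma C})$ with $q/\rho$ in place of $q$. It has $m=\theta$ and value at most $2\theta\Gamma$. Since $\tau\Gamma=(1+\tau)b$, Proposition 1 with $\beta=\rho$ returns $Q$ with $|Q|\le q$ and
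$$\Psi(Q)\le\frac{\theta\Gamma(\alpha+3)}{1-\tau}=\frac{1+\tau}{1-\tau}\,\rho(\alpha+3)\,b=(1+o(1))\frac{\ln q}{\ln\ln q}\,b.$$
This completes the proof of Theorem 1. □

**Remark 1** *The proofs of Theorems 1 and 3 use the optimal query set only through Lemma 1. Both theorems therefore remain true if OPT is replaced by the best worst-case cost of a deterministic policy that makes $q$ queries sequentially.*

### 3.3 Cost uncertainty

With $\mathcal F=\mathcal Y$, minimizing $\Psi(Q)$ over $|Q|\le q$ is the DDID problem with nominal costs $a$ and uncertainty set (1). When all $d_i$ are equal, this is the equal-deviation model of [2]. Budgets of the form $\sum_i\xi_i/d_i\le\Gamma$ with unequal $d_i$ are not covered.

**Corollary 1** *If Π is polynomial, then DDID with cost uncertainty set (1) can be approximated in polynomial time within $(1+o(1))\ln q/\ln\ln q$. It can also be approximated within any fixed $\alpha>1$ using $(1+o(1))\,q\ln q/h(\alpha)$ queries. Unless P = NP, neither leading constant can be improved for List, even with equal deviations.*

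**Proof:** Combine Lemmas 1, 2(a) and 3. For the lower bounds, Theorem 2 states that it is NP-hard to distinguish $\min_{|Q|\le q}\Psi(Q)\le1$ from $\min_{|Q|\le\beta q}\Psi(Q)>\alpha$ when $a=0$ and $d=\mathbf 1$. □

## 4 Hardness of approximation

The solutions in our reduction are divided into groups. A label cover instance controls how many groups can be queried within the budget. A set system then lets the adversary defeat any query set that reaches too few groups.

### 4.1 Label cover

A label cover instance is a bipartite multigraph $(U,V,E)$, with an alphabet $\Sigma$ and a partial map $f_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ of the vertices satisfies $e=uv$ if $f_e(\sigma(u))=\sigma(v)$. The value of the instance is the largest fraction of the edges, or of their weight, that a labeling satisfies.

**Theorem 4 (Dinur and Steurer [6, Corollary 1.4])** *For every constant $\omega>0$, it is NP-hard to decide whether a label cover instance of size $s$, with alphabet size at most $s$, has value 1 or value at most $(\log s)^{-\omega}$.*

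We may assume that the graph is unweighted and $\Delta$-regular, that $|U|=|V|=k\ge\max\{\Delta,|\Sigma|\}$, and that the second alternative is a value at most $(\ln k)^{-\omega}$. This follows from three standard steps, each of which preserves value 1.

1. Replace an edge of relative weight $p$ by $\lceil ps^2\rceil$ parallel edges. This adds at most $1/s$ to the value.
2. Let $\Delta=|E|^2$. Replace each vertex by as many copies as its degree. For each edge $uv$, join every copy of $u$ to every copy of $v$ with multiplicity $\Delta/(\deg u\deg v)\ge1$. All degrees become $\Delta$, and picking a random copy of each vertex shows that the value is unchanged. By integrality of flows, the multiplicities can be rounded up or down while keeping the degrees. This at most doubles the value.
3. Take polynomially many disjoint copies of the instance.

These losses are absorbed by starting from a larger $\omega$.

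### 4.2 The reduction

**Definition 3** *Let $K=tk$. A family $\mathcal T$ of subsets of $\mathbb Z_K$, each of size at most $t$, is $(\alpha',\beta')$-spreading if the following holds. For every $G\subseteq\mathbb Z_K$ with $|G|\le\beta'k$, there is a probability distribution on $\mathcal T$ that covers each member of $G$ with probability at least $\alpha'/k$.*

**Proposition 2** *From a label cover instance as above and an $(\alpha',\beta')$-spreading family of $N$ sets, one can construct in time polynomial in $k$, $t$ and $N$ an instance of DDID-List with $c=0$, $b=1$ and $k\le n\le2k^5N$, with the following properties. If the label cover value is 1, then $\mathrm{OPT}=0$. If it is at most $t^{-4}$, then $\Phi_\alpha(Q)=+\infty$ for all $|Q|\le\beta q$, whenever $\alpha,\beta\ge1$ satisfy*
$$\Big(1-\frac{\alpha+1}k\Big)\alpha'>\alpha,\qquad\Big(1+\frac1k+\frac1t\Big)\beta\le\Big(1-\frac\alpha k\Big)\beta'.\tag{7}$$

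**Proof:** *Construction.* The *groups* are the pairs $(u,l)\in U\times[t]$, which we identify with $\mathbb Z_K$. Number the edges at each $v\in V$ by $\mathbb Z_\Delta$. A *test* is a triple $(v,i,j)\in V\times\mathbb Z_\Delta^2$. For $l\in[t]$, its $l$-th edge is the edge at $v$ numbered $i+lj$. If that edge is $uv$, we say that group $(u,l)$ takes part in the test. There are $k\Delta^2$ tests. Each involves $t$ groups, and each group takes part in $\Delta^2$ tests.

Let $L=kN$. There are two kinds of elements:

- $k$ *shared elements* for each $T\in\mathcal T$;
- $L$ *label elements* for each pair formed by a test and a symbol of $\Sigma$.

Group $(u,l)$ has one solution for each symbol $\sigma$ on which the maps of all edges at $u$ are defined. This solution contains the shared elements of every $T$ containing $(u,l)$. For each test in which the group takes part, it also contains the label elements of that test with symbol $f_e(\sigma)$, where $e$ is the $l$-th edge of the test.

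The list $\mathcal Y$ consists of all these solutions. We may assume that it is nonempty, since otherwise the label cover value is visibly less than 1. Finally, set $\Gamma=k$ and $q=L(1+k\Delta^2)$. Note that $n=L(1+k\Delta^2|\Sigma|)\le2k^5N$.

*Value 1.* Let $\sigma$ be a labeling that satisfies all edges. Query all shared elements and, for each test at a vertex $v$, its label elements with symbol $\sigma(v)$. These are $q$ elements. In each group $(u,l)$, consider the solution given by $\sigma(u)$. These $K$ solutions are entirely queried, and each element lies in at most $t$ of them. For every $\mu\in\Xi$, one of them thus has $\mu(y)\le t\Gamma/K=1$. Hence $\mathrm{OPT}=0$.

*Value at most $t^{-4}$.* Let $|Q|\le\beta q$. Call a group *active* if it has a solution $y$ with $|y\setminus Q|\le\alpha$, and choose one such solution in each active group. Let $G$ be the set of active groups. For each $l\in[t]$, the chosen solutions define a partial labeling of $U$, which we extend arbitrarily to $\sigma_l:U\to\Sigma$.

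Fix $l\ne l'$. Draw $v$ uniformly, and then two independent uniform edges $e=uv$ and $e'=u'v$. We have
$$\Pr\big[f_e(\sigma_l(u))=f_{e'}(\sigma_{l'}(u'))\big]\le t^{-4},$$
where both sides of the equality are required to be defined. Indeed, labeling $U$ by $\sigma_l$ and each $v$ by $f_{e'}(\sigma_{l'}(u'))$, for a random $e'$, satisfies at least this fraction of the edges in expectation.

The map $(i,j)\mapsto(i+lj,\ i+l'j)$ on $\mathbb Z_\Delta^2$ has a kernel of size $\gcd(l-l',\Delta)\le t$. So positions $l$ and $l'$ produce the same symbol in at most $k\Delta^2/t^3$ tests. Summing over $l$ and $l'$, the pairwise intersections of the chosen solutions contain at most $Lk\Delta^2/t$ label elements in total, counted with multiplicity. Each chosen solution has at least $L\Delta^2-\alpha$ label elements in $Q$. By inclusion–exclusion,
$$|G|(L\Delta^2-\alpha)-\frac{Lk\Delta^2}t\le|Q|\le\beta L(1+k\Delta^2).$$
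Dividing by $L\Delta^2\ge k$ gives $|G|(1-\alpha/k)\le\beta k(1+1/k+1/t)$. By (7), $|G|\le\beta'k$.

Let $\nu$ be the distribution that Definition 3 provides for $G$. Put $\mu_i=(k-\alpha-1)\nu_T/k$ on each shared element $i$ of each set $T$, and zero elsewhere. Then $\mu\in\Xi$ and $\Gamma-\mu(Q)\ge\alpha+1$. Every solution of an active group has
$$\mu(y)\ge(k-\alpha-1)\,\alpha'/k>\alpha.$$
Every other solution has loss at least $\min\{|y\setminus Q|,\ \Gamma-\mu(Q)\}>\alpha$. Hence $\Phi_\alpha(Q)=+\infty$. □

### 4.3 Proof of Theorem 2

In each case we construct a spreading family in time polynomial in $k$, with $t=(\ln k)^{O(1)}$. Theorem 4 and Proposition 2 then apply. We take $k$ larger than any required constant. It suffices to reach values of $\alpha$ and $\beta$ at least as large as those in the statement.

**Case (i).** Let $r$ be a large integer constant, $t=\lfloor r\ln k/\ln\ln k\rfloor$ and $M=rt^2$. Partition $\mathbb Z_K$ into $\lceil K/M\rceil$ blocks of size at most $M$. Let $\mathcal T$ consist of all sets of size at most $t$ that lie within one block, so that $N\le K(ert)^t$.

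Any set $G$ is covered by at most $|G|/t+K/M+1$ members of $\mathcal T$. The uniform distribution on such a cover shows that $\mathcal T$ is spreading with
$$\beta'=1+\frac1r,\qquad\alpha'=\frac t{1+2/r+t/k}.$$
So (7) holds with $\beta=1$ and $\alpha=t/(1+3/r)$. Since $t\ln(ert)=(r+o(1))\ln k$, we have $k\le n\le k^{r+7}$. For $r$ large enough, it follows that $\alpha\ge(1-\delta)\ln n/\ln\ln n$.

**Case (ii).** Fix a small $\eta>0$. We claim that there are constants $\alpha_2>\alpha$, $\phi\in(0,1)$ and $t_0,J\in\mathbb N$, with $\phi t_0$ an integer, such that
$$\mathbb E\max_{j\in[J]}X_j\ge\alpha_2\phi t_0,\qquad\ln J\le(1+\eta)\,\phi t_0\,h(\alpha),\tag{8}$$
where $X_1,\dots,X_J$ are independent binomial variables with parameters $t_0$ and $\phi$.

To see this, let $\mathrm{kl}(p,\phi)=p\ln\frac p\phi+(1-p)\ln\frac{1-p}{1-\phi}$. As $\phi\to0$, we have $\mathrm{kl}(\alpha\phi,\phi)/\phi\to h(\alpha)$. We can thus pick a rational $\phi$ and $\alpha_1>\alpha$ with $\alpha_1\phi<1$ and $\mathrm{kl}(\alpha_1\phi,\phi)<(1+\eta)\phi h(\alpha)$. By Cramér's theorem, as $t_0\to\infty$,
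$$\Pr[X_1\ge\alpha_1\phi t_0]=\exp\big(-(\mathrm{kl}(\alpha_1\phi,\phi)+o(1))\,t_0\big).$$
With $J=\lfloor\exp((1+\eta)\phi t_0h(\alpha))\rfloor$, the maximum of the $X_j$ is therefore at least $\alpha_1\phi t_0$ with probability tending to 1. This proves (8) for $\alpha_2=(\alpha+\alpha_1)/2$ and a suitable large $t_0$.

Now let $r$ be a large constant, $g=\lceil r\ln k\rceil$ and $t=gt_0$. For each matrix $W\in\mathbb Z_K^{J\times t_0}$ and each $(j_1,\dots,j_g)\in[J]^g$, the family $\mathcal T$ contains the set
$$\{W_{j_l,i}+l\mid l\in[g],\ i\in[t_0]\}.$$
Thus $N\le K^{Jt_0}J^g=k^{O(1)}$.

Let $\beta'=\phi t$, and consider a set $G$, which we may enlarge so that $|G|=\beta'k=\phi K$. Draw $W$ uniformly. For each $l$, let $j_l$ be the first row of the shifted matrix $W+l$ that has the largest number of entries in $G$. For $x\in G$, let $Z_x$ count the pairs $(l,i)$ with $W_{j_l,i}+l=x$.

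Each matrix $W+l$ is uniform, and the choice of $j_l$ is unchanged when a permutation of $G$ is applied to its entries. So $\mathbb EZ_x$ is the same for all $x\in G$, and (8) gives
$$\mathbb EZ_x\ge\frac{g\,\alpha_2\phi t_0}{|G|}=\frac{\alpha_2}k.$$
Any two of the $Jt$ variables $W_{j,i}+l$ are either independent or always different. Hence $\mathbb E\binom{Z_x}2\le(Jt/K)^2=J^2/k^2$, and
$$\Pr[Z_x\ge1]\ge\mathbb EZ_x-\mathbb E\binom{Z_x}2\ge\frac{\alpha_2-J^2/k}k.$$
The family is therefore $(\alpha_2-J^2/k,\ \beta')$-spreading, and (7) holds with $\beta=\beta'/(1+\eta)$.

Finally, $\beta'=g\phi t_0$ and $\ln k\le g/r$. For $r$ large enough, (8) gives
$$\ln n\le g\ln J+(2Jt_0+6)\ln k\le(1+2\eta)\,\beta'h(\alpha).$$
For small $\eta$, this yields $\beta\ge(1-\delta)\ln n/h(\alpha)$.

**Case (iii).** Let $t=\lceil3(7\ln k)^{1/\delta}\rceil$. Partition $\mathbb Z_K$ into blocks of size $t+1$ and at most one smaller block. Let $\mathcal T$ consist of the smaller block and of all $t$-subsets of the full blocks. Then $N\le K$ and $n\le k^7$.

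Let $|G|\le K/2$. For each full block contained in $G$, give weight $1/t$ to each of its $t$-subsets. In every other block, a single member of $\mathcal T$ covers the points of $G$, and we give it weight 1. Every point of $G$ is covered with weight 1, and the total weight is at most
$$\frac K{t+1}+1+\frac{|G|}{t(t+1)}\le k\Big(1-\frac1{2t+2}+\frac1k\Big).$$
So $\mathcal T$ is spreading with $\beta'=t/2$ and $1/\alpha'=1-\frac1{2t+2}+\frac1k$. Condition (7) holds with $\alpha=1$ and $\beta=t/3\ge(\ln n)^{1/\delta}$. This completes the proof of Theorem 2. □

## 5 Paths, assignments and matroids

### 5.1 Proof of Theorem 3

For these problems, sampling can be replaced by an exact decomposition.

**Observation 1** *Let Π be as in Theorem 3, let $N\in[n]$, and let $F(X)=w^TX+u\sum_i(X_i-1)^+$ with $w\ge0$ and $u\ge0$. One can compute in polynomial time $y^1,\dots,y^N\in\mathcal Y$ such that $F(\sum_jy^j)\le F(N\bar x)$ for all $\bar x\in\operatorname{conv}(\mathcal Y)$.*

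This is classical, see [17]. The polytopes of $s$-$t$ flows, bipartite perfect matchings and matroid bases, scaled by $N$, remain integral when intersected with an integer box. Hence $F$ has an integral minimizer on each of them, which is found by a minimum-cost flow computation or by the greedy algorithm. It splits into $N$ solutions by flow decomposition, König's edge-colouring theorem and matroid partition, respectively. In the case of flows we discard the cycles, which does not increase $F$.

Assume that OPT is finite. If $\Gamma\le12b/\varepsilon$, the relaxed constraint is redundant and we return $Q=\emptyset$. Otherwise let $\tau=b/(\Gamma-b)$ and $N=\lfloor1/\tau\rfloor$, so that $\Gamma/(2b)\le N\le n$. Let $\eta=\varepsilon/3$. For an integer $C\ge0$, put $C'=\max\{C,1/3\}$ and
$$F(X)=\frac{c^TX}{NC'}+\frac\eta\Gamma\sum_i(X_i-1)^++\frac{\eta\,|X|}{q+\Gamma}.$$
If $C\ge\mathrm{OPT}$, the vector $\bar x$ of Lemma 4 has $F(N\bar x)\le1+2\eta$, because $N\tau\le1$. Observation 1 and binary search thus give $C\le\mathrm{OPT}$ and solutions $y^1,\dots,y^N$ with $F(\sum_jy^j)\le1+2\eta$.

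The sets $S^j=y^j\setminus\bigcup_{l<j}y^l$ are disjoint, and $F(\sum_jy^j)$ is the average over $j$ of the scores
$$\frac{c^Ty^j}{C'}+\frac{\eta N\,|y^j\setminus S^j|}\Gamma+\frac{\eta N\,|y^j|}{q+\Gamma}.$$
By Markov's inequality, at least $\eta N/(1+3\eta)\ge\eta N/2$ indices have score at most $1+\varepsilon\le2$. Keep $r=\lfloor\eta N/2\rfloor$ of them. Since $\eta N/2\ge1$, we have $r\ge\eta N/4\ge\varepsilon\Gamma/(24b)$. Each kept index satisfies
$$c^Ty^j\le(1+\varepsilon)C,\qquad|y^j\setminus S^j|\le\frac\Gamma r,\qquad|S^j|\le\frac{q+\Gamma}r,$$
where the first inequality uses the integrality of $c$ when $C=0$.

For each kept $j$, query a subset $R^j\subseteq S^j$ of size $\min\{|S^j|,\lfloor q/r\rfloor\}$. This makes at most $q$ queries, and $|y^j\setminus R^j|\le2\Gamma/r+1$. The sets $R^j$ are disjoint, so for every $\mu\in\Xi$ one of them has $\mu(R^j)\le\Gamma/r$. The loss of the corresponding solution is at most
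$$A_{y^j,R^j}(\mu)\le\frac{3\Gamma}r+1\le\frac{73\,b}\varepsilon.$$
This proves Theorem 3. □

### 5.2 Example

**Example 1** *(Shortest path) For $C>0$, replace each cost $c_i$ by $\lfloor c_in/(\varepsilon C)\rfloor$ and the bound $C$ by $\lfloor n/\varepsilon\rfloor$. The dynamic program for restricted shortest paths [9] then becomes a $(1+\varepsilon)$-oracle. The same scaling works for selection, and [16] gives a $(1+\varepsilon)$-oracle for spanning trees for each fixed $\varepsilon>0$.*

*For these three problems, a cost of at most $(1+\varepsilon)\mathrm{OPT}$ can thus be guaranteed in polynomial time in two ways. One can make $q$ queries and accept the bound $73b/\varepsilon$. Alternatively, one can make $O(q\ln q)$ queries and accept the bound $\alpha b$, for any fixed $\alpha>1$. For $\alpha=2$, at most $(2.59+o(1))\,q\ln q$ queries are needed. For shortest path and selection with polynomially bounded costs, no scaling is required, and the second option has cost at most OPT.*
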